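# General symmetric tensors of large order satisfy Comon's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Comon's conjecture for general complex symmetric tensors of dimension $n\ge2$ and order $D\ge(30n)^{3n+7}$. For every $R$ up to and including the generic symmetric rank, a general tensor of symmetric rank $R$ has tensor rank $R$, and all its canonical polyadic decompositions are Waring decompositions. For an arbitrary order $D\ge3$, the same holds when $R\le n^{D-1}/D^D-n-1$.

## 1. Introduction

Symmetric tensors are often decomposed by algorithms that take no account of their symmetry [1]. This is justified only if the following two problems have the same solutions. Let $\mathcal A\in(\mathbb C^n)^{\otimes D}$ be symmetric.

1. A *canonical polyadic decomposition (CPD)* is a shortest expression $\mathcal A=\sum_r u_r^1\otimes\dots\otimes u_r^D$. Its length is the *rank* of $\mathcal A$.
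2. A *Waring decomposition (WD)* is a shortest expression $\mathcal A=\sum_r\alpha_r a_r^{\otimes D}$. Its length is the *symmetric rank* of $\mathcal A$.

Dewaele, Breiding and Vannieuwenhoven [2] treat the WD as a special case of the CPD and compare the condition numbers of the two problems at a common solution. We study the premise of this comparison. That every WD is a CPD is *Comon's conjecture* [3]. It fails for special tensors, which are constructed by a method of Shitov [4]; see [5] for a small counterexample and for the history. Casarotti, Massarenti and Mella [6, Section 2] expect that it nevertheless holds for general symmetric tensors.

To state the results, put $N_k=\binom{n+k-1}{n-1}$ and let $\sigma_R$ be the Zariski closure of the set of sums of $R$ symmetric rank-1 tensors. A property holds for a *general* tensor in $\sigma_R$ if it holds outside a proper closed subset. The Alexander–Hirschowitz theorem [7] states that
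$$\dim\sigma_R=\min(nR,N_D)\qquad\text{for } D\ge5. \tag{1}$$
Thus the generic symmetric rank is $R_{\rm gen}=\lceil N_D/n\rceil$.

Flattenings and Kruskal's criterion give Comon's conjecture for a general tensor in $\sigma_R$ when $R$ is at most of the order of $N_{\lfloor D/2\rfloor}$ [3, 6, 8, 9]. As $D\to\infty$, the ratio $N_{\lfloor D/2\rfloor}/R_{\rm gen}$ tends to $n2^{1-n}$. The case $R=R_{\rm gen}$ is known for $n=2$ [10] and for a few small formats, such as ternary sextics and octics [9] and cubic surfaces [11]. For $D=3$, a recent preprint [12] treats the weaker generic equality between the symmetric and the partially symmetric rank. We know of no $n\ge3$ for which the case $R=R_{\rm gen}$ had been settled for infinitely many orders.

Our main result covers all ranks once the order is large in terms of $n$.

**Theorem 1.1.** *Let $n\ge2$, $D\ge(30n)^{3n+7}$ and $1\le R\le R_{\rm gen}$. Let $\mathcal A\in\sigma_R$ be general.*

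1. *The rank and the symmetric rank of $\mathcal A$ are both $R$. In particular, a general symmetric tensor has rank $\big\lceil\frac1n\binom{n+D-1}{D}\big\rceil$.*
2. *Every CPD of $\mathcal A$ is a WD.*
3. *If $nR<N_D$, then the CPD of $\mathcal A$ is unique up to the order of the summands.*

A direct parameter count cannot prove this, because a rank-1 tensor has $D(n-1)+1$ parameters and a symmetric one has only $n$. We show that, when the sum is required to be symmetric, nonsymmetric summands contribute *fewer* than $n$ parameters each.

**Theorem 1.2.** *Let $n\ge2$ and $D\ge(30n)^{3n+7}$.*

1. *For every $m\ge1$, the set $X_m$ of symmetric tensors that are sums of $m$ nonsymmetric rank-1 tensors has dimension at most $\frac9{10}nm$.*
2. *Let $Y_R$ be the set of symmetric tensors of rank $R$ that have a CPD with a nonsymmetric summand. Then $Y_R$ is empty or its closure has dimension at most $nR-nD/10$.*

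These results have a consequence for the real problems in [2]. Let $\kappa_{\mathcal S}$ and $\kappa_{\mathcal V}$ be the condition numbers of a decomposition regarded as a CPD and as a WD, respectively. Each is finite exactly when the tangent spaces at the summands, to the Segre or Veronese manifold respectively, form a direct sum [13]. One always has $\kappa_{\mathcal V}\le\kappa_{\mathcal S}$.

**Corollary 1.3.** *Let $n\ge2$, $D\ge(30n)^{3n+7}$ and $nR<N_D$. For almost all $(\alpha_r,a_r)_{r=1}^R\in(\mathbb R\times\mathbb R^n)^R$, the expression $\sum_r\alpha_ra_r^{\otimes D}$ is the only CPD of its sum, over $\mathbb R$ as well as over $\mathbb C$, and $\kappa_{\mathcal S}<\infty$.*

In this range, discarding the symmetry almost never changes the solution or makes the problem ill-posed. Moreover, all partially symmetric ranks lie between the rank and the symmetric rank. They therefore coincide for the tensors in Theorem 1.1, which answers [14, Question 1.2] for these tensors.

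For small orders we have a partial result, proved in Appendix A by a much shorter argument. For fixed $D$, it raises the range from the order $n^{\lfloor D/2\rfloor}$ to the order $n^{D-1}$ of the generic rank.

**Proposition 1.4.** *Let $D\ge3$ and $1\le R\le n^{D-1}/D^D-n-1$. A general tensor in $\sigma_R$ has rank and border rank $R$, and its WD is its only CPD.*

The threshold on $D$ in Theorem 1.1 is very large, and we have not optimized it. That theorem does not cover border rank, and we make no claim about the equality $\kappa_{\mathcal V}=\kappa_{\mathcal S}$ conjectured in [2].

## 2. Dimension of symmetric sums of nonsymmetric tensors

This section proves Theorem 1.2. The idea is to sort the summands by how many of their factors differ from their most frequent factor. Summands with many such factors can be annihilated cheaply, using a small share of the modes. In the other summands, the deviating factors can be removed by interpolation, so that these behave like symmetric summands. The symmetry of the sum then forces linear relations that cost them about half of their parameters.

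Put $q=n-1$ and $[D]=\{1,\dots,D\}$. A point $x=(x^1,\dots,x^D)\in(\mathbb C^q)^D$ represents the tensor $(1,x^1)\otimes\dots\otimes(1,x^D)$. We call $x$ *constant on* $I\subseteq[D]$ if $x^i=x^j$ for all $i,j\in I$. The tensor is symmetric exactly when $x$ is constant on $[D]$.

Let $\mathcal P_I$ be the space of polynomials in $(x^i)_{i\in I}$ that have degree at most one in each block $x^i$. Let $\mathcal F_k$ be the space of polynomials of degree at most $k$ on $\mathbb C^q$. Its dimension is $N_k$, and
$$\frac{N_k}{N_l}=\prod_{i=1}^q\frac{k+i}{l+i}\ge\Big(\frac kl\Big)^q\qquad\text{for }1\le k\le l. \tag{2}$$
The restriction to the diagonal, $(\delta\phi)(a)=\phi(a,\dots,a)$, is multiplicative and maps $\mathcal P_I$ onto $\mathcal F_{|I|}$.

We regard tensors as linear functionals on $\mathcal P_{[D]}$, so that the tensor represented by $x$ is evaluation at $x$. The symmetric tensors are spanned by the evaluations at constant points. Hence they are exactly the functionals $\lambda=\bar\lambda\circ\delta$ with $\bar\lambda\in\mathcal F_D^*$.

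Theorem 1.2 will follow from a statement about tangent vectors, which needs no genericity.

**Proposition 2.1.** *Let $n\ge2$ and $D\ge(30n)^{3n+7}$. Let $z_1,\dots,z_m\in(\mathbb C^q)^D$ be points, none of which is constant on $[D]$. Let $K$ be the space of symmetric tensors of the form*
$$\lambda(\phi)=\sum_{s=1}^m\big(c_s\,\phi(z_s)+\partial_{v_s}\phi(z_s)\big), \tag{3}$$
*where $c_s\in\mathbb C$ and the directions $v_s\in(\mathbb C^q)^D$ satisfy $v_s^i=v_s^j$ whenever $z_s^i=z_s^j$. Then $\dim K\le\frac9{10}nm$.*

We need three lemmas. For a subspace $U\subseteq\mathcal F_k$, write $\mu_k(U)=1-\dim U/N_k$ for its relative codimension. The product of two subspaces means the span of the products of their elements. The first lemma uses the classical reduction to leading monomials.

**Lemma 2.2.** *If $U\subseteq\mathcal F_k$ and $U'\subseteq\mathcal F_l$, then $\mu_{k+l}(UU')\le\mu_k(U)+\mu_l(U')$.*

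*Proof.* Homogenize, so that the polynomials become forms in $n$ variables, and fix a monomial order. The number of leading monomials of a subspace equals its dimension. The product of leading monomials of $U$ and $U'$ is a leading monomial of $UU'$.

Choose a monomial of degree $k+l$ uniformly at random and put its $k+l$ linear factors in random order. Let $\alpha$ and $\beta$ be the exponent vectors of the products of the first $k$ and the last $l$ factors. The probability of a given $\alpha$ is proportional to
$$\sum_{|\beta|=l}\ \prod_{i=1}^n\binom{\alpha_i+\beta_i}{\alpha_i}.$$
This is the coefficient of $y^l$ in $\prod_i(1-y)^{-\alpha_i-1}=(1-y)^{-k-n}$, which does not depend on $\alpha$. Thus $\alpha$ is uniformly distributed, and likewise so is $\beta$.

If the chosen monomial is not leading for $UU'$, then $\alpha$ is not leading for $U$ or $\beta$ is not leading for $U'$. The union bound gives the claim. ∎

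The second lemma shows that points that are far from constant impose few conditions on the diagonal.

**Lemma 2.3.** *Let $J\subseteq[D]$ be a disjoint union of sets $J_1,\dots,J_p$ of size $k$. Let $Z\subset(\mathbb C^q)^D$ consist of at most $m$ points, none of which is constant on any $J_g$. Then*
$$G=\{\delta\gamma\mid\gamma\in\mathcal P_J,\ \gamma|_Z=0\}$$
*has codimension at most $nm/p$ in $\mathcal F_{pk}$.*

*Proof.* Put $\mathcal P^g=\mathcal P_{J_1\cup\dots\cup J_g}$ and $\mathcal P^0=\mathbb C$, and let $h_g=\dim(\mathcal P^g|_Z)\le m$. Define $G_g\subseteq\mathcal F_{gk}$ in the same way as $G$, using $\mathcal P^g$ instead of $\mathcal P_J$. Then
$$\mathcal F_{gk}/G_g\cong(\mathcal P^g|_Z)\big/\big((\mathcal P^g\cap\ker\delta)|_Z\big).$$
A general linear combination $\omega$ of the coordinates of the differences $x^i-x^j$, with $i,j\in J_g$, vanishes nowhere on $Z$. The space $\omega\mathcal P^{g-1}$ lies in $\mathcal P^g\cap\ker\delta$, and its restriction to $Z$ has dimension $h_{g-1}$. Therefore
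$$\operatorname{codim}G_g\le h_g-h_{g-1}.$$

On the other hand, $G\supseteq G_g\mathcal F_{(p-g)k}$, so Lemma 2.2 gives $\mu_{pk}(G)\le\mu_{gk}(G_g)$. Summing over $g$ and using (2), we obtain
$$m\ge\sum_{g=1}^p\operatorname{codim}G_g\ge\operatorname{codim}G\cdot\sum_{g=1}^p\Big(\frac gp\Big)^q\ge\frac pn\operatorname{codim}G.\qquad∎$$

The third lemma uses $t$ auxiliary modes to correct for up to $t$ deviating factors, wherever these occur among the other modes.

**Lemma 2.4.** *Let $H,I\subseteq[D]$ be disjoint with $|H|=t$. For all $f\in\mathcal F_{|I|}$ and $\ell\in\mathcal F_1$ there is a $\phi\in\mathcal P_{H\cup I}$ with the following property. If $E\subseteq I$, $|E|\le t$, and $x^i=a$ for all $i\in(H\cup I)\setminus E$, then*
$$\phi(x)=f(a)\,\ell(a)^{t-|E|}\prod_{i\in E}\ell(x^i).$$
*In particular, $\delta\phi=f\ell^t$.*

*Proof.* By linearity we may assume that $f=\prod_{i\in I}l_i$ with $l_i\in\mathcal F_1$. For $y\in\mathbb C^q$, put
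$$F(y,x)=\sum_{B\subseteq I,\ |B|\le t}\ell(y)^{t-|B|}\prod_{i\in B}\big(l_i(y)\ell(x^i)-\ell(y)l_i(x^i)\big)\prod_{i\in I\setminus B}l_i(x^i).$$
This polynomial has degree at most $t$ in $y$, with coefficients in $\mathcal P_I$. Obtain $\phi$ by replacing every monomial in $y$ with a preimage in $\mathcal P_H$ under $\delta$.

For $x$ as in the statement, $\phi(x)=F(a,x)$. Only the subsets $B\subseteq E$ contribute, and all of these occur in the sum. Hence
$$F(a,x)=\ell(a)^{t-|E|}\prod_{i\in I\setminus E}l_i(a)\ \prod_{i\in E}\Big(\big(l_i(a)\ell(x^i)-\ell(a)l_i(x^i)\big)+\ell(a)l_i(x^i)\Big),$$
which is the required expression. ∎

*Proof of Proposition 2.1.* We bound $\dim K$ in terms of a random partition of the modes and then take the expectation.

**Step 1: the partition.** Set
$$b=30n,\quad p=b^n,\quad t=b^{n+3},\quad k=\Big\lceil\frac D{25qp}\Big\rceil,\quad e=pk,\quad d=D-2e-t-2.$$
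The hypothesis reads $D\ge bpt^2$. It implies $2p+t+2\le D/(50q)$, so $D-d\le D/(10q)$. It also implies $D\ge150np$, so $k-1\ge D/(bp)$. By (2) and $e\ge D/(25q)$,
$$\theta:=\frac{N_D}{N_d}\le\Big(1-\frac1{10q}\Big)^{-q}\le\frac{10}9,\qquad\frac{N_D}{N_e}\le(25q)^q\le\frac p{60}. \tag{4}$$

Partition $[D]$ uniformly at random into a set $H$ of size $t$, a singleton $\{o\}$, a set $I$ of size $d+1$, and sets $J_1,\dots,J_p,J'_1,\dots,J'_p$ of size $k$. Put $J=\bigcup_gJ_g$ and $J'=\bigcup_gJ'_g$.

For each $s$, fix a most frequent value $a_s$ among $z_s^1,\dots,z_s^D$, independently of the partition. The set $E_s=\{i\mid z_s^i\ne a_s\}$ is nonempty. Call $s$ *tame* if $|E_s|\le t$ and $E_s$ is disjoint from $H\cup\{o\}$, and *wild* otherwise. We use three counts:

- $m_0$ is the number of $s$ with $E_s\cap I=\emptyset$;
- $m_1$ is the number of wild $s$ for which $z_s$ is constant on some $J_g$;
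- $m_1'$ is defined like $m_1$, using the sets $J_g'$.

We claim that
$$\mathbb E\,m_0\le\frac m{10q},\qquad\mathbb E\,m_1=\mathbb E\,m_1'\le\frac mp. \tag{5}$$
The first bound holds because a fixed element of $E_s$ lies outside $I$ with probability at most $1/(10q)$.

For the second, suppose first that $|E_s|\le t$. Then $s$ is wild with probability at most $t(t+1)/D\le1/p$. If instead $|E_s|>t$, every value occurs fewer than $D-t$ times in $z_s$. The probability that $z_s$ is constant on a given $J_g$ is then at most
$$(1-t/D)^{k-1}\le\exp\big(-t/(bp)\big)=\exp(-b^2)\le p^{-2},$$
where we used $2n\log b\le b^2$. A union bound over $g$ proves (5).

**Step 2: removing the wild summands.** Let $\Gamma\subseteq\mathcal P_J$ and $\Gamma'\subseteq\mathcal P_{J'}$ be the subspaces of polynomials that vanish at $z_s$ for all wild $s$. Put $G=\delta\Gamma$ and $G'=\delta\Gamma'$.

Apply Lemma 2.3 to the wild points that are not counted by $m_1$. Each remaining wild point imposes at most one further condition, so $G$ has codimension at most $nm/p+m_1$ in $\mathcal F_e$. The same argument applies to $G'$. By (4) and (5), the quantity $\eta:=N_D\big(\mu_e(G)+\mu_e(G')\big)$ satisfies
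$$\mathbb E\,\eta\le\frac p{60}\cdot\frac{(2n+2)m}p\le\frac{nm}{20}. \tag{6}$$
By Lemma 2.2, every subspace $U\subseteq\mathcal F_d$ satisfies
$$\operatorname{codim}_{\mathcal F_D}\big(U\mathcal F_{t+2}GG'\big)\le\theta\operatorname{codim}_{\mathcal F_d}U+\eta. \tag{7}$$

Let $S_1$ be the set of tame $s$ such that some element of $\Gamma$ and some element of $\Gamma'$ are nonzero at $z_s$. Define
$$U_0=\{f\in\mathcal F_d\mid f(a_s)=0\text{ for all tame }s\},\qquad U_1=\{f\in U_0\mid\nabla f(a_s)=0\text{ for all }s\in S_1\}.$$
For tame $s$, let $L_s$ be the linear space of points $x$ that are constant on $[D]\setminus E_s$, and denote their common value by $a(x)$. Both $z_s$ and the vector $v_s$ in (3) lie in $L_s$. Put $w_s=a(v_s)\in\mathbb C^q$.

Let $f\in U_0$. Suppose that $\psi\in\mathcal P_{H\cup\{o\}\cup I}$ restricts on $L_s$ to $f(a(x))\,\pi_s(x)$ for every tame $s$, where the $\pi_s$ are polynomials. Then, for all $\gamma\in\Gamma$, $\gamma'\in\Gamma'$ and $\lambda$ as in (3),
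$$\lambda(\psi\gamma\gamma')=\sum_{s\in S_1}(\pi_s\gamma\gamma')(z_s)\,\partial_{w_s}f(a_s). \tag{8}$$
Indeed, $\psi\gamma\gamma'$ lies in $\mathcal P_{[D]}$, because its three factors involve disjoint modes. At a wild point, $\gamma\gamma'$ vanishes together with its first derivatives. At a tame point we may compute inside $L_s$. Since $f(a_s)=0$, the product rule leaves only the displayed term, and this term is zero unless $s\in S_1$.

**Step 3: two bounds on $\dim K$.** Fix $j_0\in I$. For $f\in U_0$ and $\ell\in\mathcal F_1$, take $\phi$ from Lemma 2.4 applied to $H$ and $I\setminus\{j_0\}$. For every $\rho\in\mathcal P_{\{o,j_0\}}$, the polynomial $\psi=\phi\rho$ satisfies the assumption of (8), and $\delta\psi=f\ell^t\,\delta\rho$. As $\ell$ and $\rho$ vary, the products $\ell^t\,\delta\rho$ span $\mathcal F_{t+2}$.

If $f\in U_1$, the right-hand side of (8) is zero. Thus $\bar\lambda$ vanishes on $U_1\mathcal F_{t+2}GG'$ for all $\lambda\in K$, and (7) gives
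$$\dim K\le\theta\operatorname{codim}U_1+\eta. \tag{9}$$

Next, let $W$ be the space of all tuples $(w_s)_{s\in S_1}$ that occur in representations (3) of elements of $K$. The elements that have a representation in which this tuple is zero form a subspace of codimension at most $\dim W$ in $K$. For these elements, (8) shows that $\bar\lambda$ vanishes on $U_0\mathcal F_{t+2}GG'$. Since $\operatorname{codim}U_0\le m$, we get
$$\dim K\le\dim W+\theta m+\eta. \tag{10}$$

**Step 4: relations among the tame summands.** We show that $\operatorname{codim}U_1$ and $\dim W$ cannot both be large. Let $S_2=\{s\in S_1\mid E_s\cap I\neq\emptyset\}$, and let $r$ be the rank of the linear map
$$U_0\to(\mathbb C^q)^{S_2},\qquad f\mapsto(\nabla f(a_s))_{s\in S_2}.$$
Since $|S_1\setminus S_2|\le m_0$,
$$\operatorname{codim}U_1\le m+r+qm_0. \tag{11}$$

Choose general linear forms $\xi_j$ on $\mathbb C^q$ for $j\in I$, and put $\beta(x)=\sum_{j\in I}\xi_j(x^j-x^o)$. For tame $s$ we have $z_s^o=a_s$. Hence $\beta(z_s)\ne0$ for $s\in S_2$, and $\beta(z_s)=0$ for $s\in S_1\setminus S_2$. Choose also general $\gamma\in\Gamma$ and $\gamma'\in\Gamma'$, so that both are nonzero at $z_s$ for all $s\in S_1$.

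For $f\in U_0$ and $j\in I$, take $\phi_j$ from Lemma 2.4 applied to $H$, $I\setminus\{j\}$ and $\ell=1$. The polynomial
$$\psi=\sum_{j\in I}\xi_j(x^j-x^o)\,\phi_j$$
lies in $\mathcal P_{H\cup\{o\}\cup I}$. It restricts to $f(a(x))\beta(x)$ on $L_s$ for every tame $s$, and $\delta\psi=0$. Every $\lambda\in K$ is symmetric, so $\lambda(\psi\gamma\gamma')=0$. By (8),
$$\sum_{s\in S_2}(\beta\gamma\gamma')(z_s)\,\partial_{w_s}f(a_s)=0\qquad\text{for all }f\in U_0.$$
The coefficients $(\beta\gamma\gamma')(z_s)$ are nonzero and do not depend on $f$. Hence $W$ satisfies $r$ independent linear equations, and
$$\dim W\le qm-r. \tag{12}$$

Substituting (11) into (9) and (12) into (10) gives
$$\dim K-\eta\le\theta(m+r+qm_0),\qquad\dim K-\eta\le qm-r+\theta m.$$
Adding $\theta$ times the second inequality to the first eliminates $r$:
$$\dim K\le\theta m+\frac\theta{1+\theta}\,q\,(m+m_0)+\eta.$$
The left-hand side does not depend on the partition. Taking expectations and using (4), (5) and (6), we conclude that
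$$\frac{\dim K}m\le\frac{10}9+\frac{10}{19}\Big(q+\frac1{10}\Big)+\frac n{20}\le0.58\,n+0.64\le\frac9{10}\,n,$$
where the last step uses $n\ge2$. ∎

*Proof of Theorem 1.2.* Any $mD$ nonzero vectors avoid some hyperplane. By Noetherianity, finitely many hyperplanes suffice for all such tuples. Hence $X_m$ is a finite union of $\mathrm{GL}_n$-translates of the set of symmetric tensors
$$\phi\mapsto\sum_{s=1}^m\alpha_s\,\phi(z_s),$$
where $\alpha_s\ne0$ and no $z_s$ is constant on $[D]$.

Divide the tuples $(\alpha_s,z_s)_s$ with a symmetric sum into finitely many locally closed sets, according to which equalities $z_s^i=z_s^j$ hold. Let $\mathcal Y$ be an irreducible component of one of these sets. The dimension of its image under the addition map equals the rank of the differential at a general point of $\mathcal Y$.

A tangent vector $(\dot\alpha_s,\dot z_s)_s$ at this point satisfies $\dot z_s^i=\dot z_s^j$ whenever $z_s^i=z_s^j$, because these linear equations hold on all of $\mathcal Y$. Its image is symmetric and has the form (3), with $c_s=\dot\alpha_s$ and $v_s=\alpha_s\dot z_s$. Proposition 2.1 now gives the first statement.

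For the second statement we use a theorem of Zhang, Huang and Qi [10]: if the rank of a symmetric tensor is less than its order, then all summands in all its CPDs are symmetric. Suppose that a CPD of $\mathcal A\in Y_R$ has exactly $m\ge1$ nonsymmetric summands. Their sum is symmetric, and they form a CPD of this sum, since otherwise the CPD of $\mathcal A$ could be shortened. Hence $m\ge D$. With $\sigma_0=\{0\}$, it follows that
$$Y_R\subseteq\bigcup_{D\le m\le R}(X_m+\sigma_{R-m}).$$
Each set on the right has dimension at most $\frac9{10}nm+n(R-m)\le nR-nD/10$. ∎

## 3. Coincidence of the CPD and WD

The remaining statements for large orders follow by comparing Theorem 1.2 with the dimension of $\sigma_R$.

*Proof of Theorem 1.1.* Since $R\le R_{\rm gen}$, we have $n(R-1)<N_D$. By (1), $\dim\sigma_R>n(R-1)$. On the other hand, $\sigma_{R-1}$ has dimension at most $n(R-1)$, and by Theorem 1.2 so do the closures of $Y_1,\dots,Y_R$. A general $\mathcal A\in\sigma_R$ therefore lies in none of these sets.

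Such a tensor is a sum of $R$ symmetric rank-1 tensors, so its rank is at most $R$. As it lies outside $Y_1\cup\dots\cup Y_R$, all its CPDs have only symmetric summands. As it lies outside $\sigma_{R-1}$, they have length exactly $R$. This proves the first two statements.

By [15, Theorem 1.1], if $D\ge7$ and $nR<N_D$, then a general tensor in $\sigma_R$ has a unique WD. The third statement thus follows from the second. ∎

*Proof of Corollary 1.3.* The parameters for which a conclusion of Theorem 1.1 fails lie in a proper algebraic subset of $(\mathbb C\times\mathbb C^n)^R$. Its real points form a null set. Outside this set, the given real expression is the only complex CPD. The real rank is then also $R$, so it is the only real CPD as well.

It remains to show that the tangent spaces to the Segre manifold form a direct sum. Write $v\otimes_ia^{\otimes D-1}$ for the product with $v$ in mode $i$ and $a$ in all other modes. Suppose that $\sum_r\dot{\mathcal A}_r=0$, where
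$$\dot{\mathcal A}_r=c_r\,a_r^{\otimes D}+\sum_{i=1}^Dv_r^i\otimes_ia_r^{\otimes D-1},\qquad v_r^i\perp a_r.$$
Antisymmetrizing in modes $i$ and $j$ gives
$$\sum_{r=1}^R\big((v_r^i-v_r^j)\wedge a_r\big)\otimes a_r^{\otimes D-2}=0.$$
By (4), $R<N_D/n\le N_{D-2}$. The tensors $a_r^{\otimes D-2}$ are therefore linearly independent for almost all parameters, and so $v_r^i=v_r^j$ for all $r,i,j$.

This means that every $\dot{\mathcal A}_r$ is tangent to the Veronese manifold. By (1) and Terracini's lemma, those tangent spaces form a direct sum for almost all parameters. Hence all $\dot{\mathcal A}_r$ vanish. ∎

## Appendix A. The decomposition of tensors of fixed order

Here we prove Proposition 1.4 by finding a general nonsymmetric tensor inside a general symmetric one. We split the coordinates into blocks, a device that is familiar from moment methods for mixture models [16, 17].

We use the following case of [18, Theorem 4.8], which builds on [19]. Let $n'=D(k-1)+1$ and suppose that $R+1\le k^D/n'-n'$. Then the $R$th secant variety of the cone of rank-1 tensors in $(\mathbb C^k)^{\otimes D}$ has dimension $Rn'$, and its general point has a unique expression as a sum of $R$ rank-1 tensors. By dimension, this point has border rank $R$.

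*Proof of Proposition 1.4.* Put $k=\lceil n/D\rceil$. Then $n'\le n$, and the hypothesis gives
$$R+1\le\frac{k^D}n-n\le\frac{k^D}{n'}-n'.$$
Choose disjoint sets $B_1,\dots,B_D\subseteq\{2,\dots,n\}$ of size $k-1$. Let $P_i:\mathbb C^n\to\mathbb C^k$ keep the first coordinate and the coordinates in $B_i$, and put $P=P_1\otimes\dots\otimes P_D$. If the first coordinate of $a$ is $1$, then
$$P(\alpha a^{\otimes D})=\alpha\,(1,a_{B_1})\otimes\dots\otimes(1,a_{B_D}).$$
Since the sets $B_i$ are disjoint, these tensors are dense among all rank-1 tensors in $(\mathbb C^k)^{\otimes D}$.

Let $\mathcal A=\sum_{r=1}^Ra_r^{\otimes D}$ be general. Then $P\mathcal A$ is a general point of the $R$th secant variety, so it has border rank $R$ and a unique CPD. The map $P$ increases neither rank nor border rank. Hence both are equal to $R$ for $\mathcal A$.

Now let $\mathcal A=\sum_{r=1}^Ru_r^1\otimes\dots\otimes u_r^D$ be any CPD. By the uniqueness for $P\mathcal A$, we can reorder the summands and rescale their factors so that $P_iu_r^i=P_ia_r$ for all $r$ and $i$. Fix $i$ and apply $P_j$ in all modes $j\neq i$ to both decompositions. Subtracting gives
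$$\sum_{r=1}^R(u_r^i-a_r)\otimes\bigotimes_{j\ne i}P_ja_r=0.$$
The tensors $\bigotimes_{j\ne i}P_ja_r$ are general rank-1 tensors, and there are $R\le k^D/n\le k^{D-1}$ of them. They are therefore linearly independent, and $u_r^i=a_r$ for all $r$ and $i$. ∎
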